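# A Short Proof of Deadlock Instability in MPC-based Multi-robot Trajectory Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guo and Li introduced the distributed planner IMPC-DR. Their main theorem states that it has no stable deadlock if the targets are well separated and no three of them have collinear horizontal projections. Its proof uses a Karush-Kuhn-Tucker (KKT) system, a reduction to two robots, and a geometric study of the motion of that pair. We give a short proof that needs none of these steps and neither condition on the targets. The gain of a deadlocked robot grows without bound, so an arbitrarily small sideways shift of one neighbor, made late enough, gives the robot a fixed speed within one step. Under the two target conditions, we also show that waiting is unnecessary if the deadlock is clear of the other robots and contains no robot at its target. As in the original analysis, the blocking robots are at rest, and the angles in a deadlocked robot's right-hand rule are assumed to be defined.

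## I. Introduction

Robots that plan without a coordinator can stop in front of each other forever. The usual remedy is a right-hand rule, applied through a detour point [2] or a perturbed input [3]. Grover, Liu and Sycara [4] described such deadlocks as force equilibria for controllers based on barrier functions. For similar controllers, Jankovic, Santillo and Wang [5] related liveness to the instability of these equilibria.

Chen, Guo and Li [1] built an adaptive right-hand rule into distributed model predictive control (MPC), and called the method IMPC-DR. Let $r'_{\min}$ be its safety distance and $\epsilon$ the width of its warning band. Their main result [1, Theorem 2] says that no deadlock is stable, provided that

- (i) any two targets are more than $r'_{\min}+2\epsilon$ apart, and
- (ii) no three targets have collinear projections onto the horizontal plane.

Their proof, the only one we know of, first derives a force equilibrium from the full KKT system. It then reduces the deadlock to two robots and separates three arrangements of the pair. For the arrangement that survives, it follows the angle of a symmetric perturbed motion.

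We keep their setting, in which the blocking robots are at rest and the angles of the rule are defined. The contributions are the following.

- Near rest, each replanning reduces to one equation for the terminal point (Lemma 1). No multipliers are needed.
- One step of this equation proves the theorem, without (i) and (ii) (Theorem 1). The perturbation is applied at a sufficiently late time in the deadlock.
- Under (i) and (ii), a linear inequality gives instability at every prescribed time (Theorem 2). This supplement concerns the deadlocks that the argument of [1] addresses: those clear of the other robots, with no member at its target.

Section II states the problem, and Section III derives the condition for deadlocks. Section IV contains the two theorems, and Section V concludes. No result of [1] is assumed.

## II. Problem Statement

### A. Robot Dynamics

There are $N$ robots in $\mathbb R^d$, $d\in\{2,3\}$. Robot $i$ has state $x^i=[p^i,v^i]$ and target $g^i$. At time $t$ it plans $K\ge2$ steps of length $h$:

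$$
p^i_{k+1}=p^i_k+hv^i_k,\qquad v^i_{k+1}=v^i_k+hu^i_k,\qquad x^i_0=x^i(t),\qquad v^i_K=0. \tag{1}
$$

Thus $p^i_1$ is fixed by the current state, and a plan is a choice of $p^i_2,\dots,p^i_K$. The first step is executed, so $x^i(t+h)=x^i_1(t)$. In particular, $hv^i(t+h)=p^i_2(t)-p^i_1(t)$ and $p^i_1(t+h)=p^i_2(t)$.

### B. The IMPC-DR Algorithm

The *predetermined trajectory* of a robot is its previous plan advanced by one step:

$$
\bar p^i_k(t)=p^i_{k+1}(t-h)\quad(k<K),\qquad \bar p^i_K(t)=p^i_K(t-h).
$$

Initially it is constant. For $j\ne i$, put

$$
a^{ij}_k=\frac{\bar p^i_k-\bar p^j_k}{\|\bar p^i_k-\bar p^j_k\|},\qquad
\sigma^{ij}_k(z)=(a^{ij}_k)^{\mathrm T}(z-\bar p^i_k)+\frac{\|\bar p^i_k-\bar p^j_k\|-r'_{\min}}2 . \tag{2}
$$

In the notation of [1], $\sigma^{ij}_k(z)$ is the slack $(a^{ij}_k)^{\mathrm T}z-b^{ij}_k$. With weights $Q_k>0$, robot $i$ solves

$$
\min\ \frac12\sum_{k=1}^{K-1}Q_k\|p^i_{k+1}-p^i_k\|^2+\frac{Q_K}2\|p^i_K-g^i\|^2+\sum_{j\ne i}\rho^{ij}\Big(\frac{w^{ij}}\epsilon-\ln w^{ij}\Big) \tag{3a}
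$$

subject to (1) and, for all $j\neq i$,

$$
0<w^{ij}\le\min\{\epsilon,\sigma^{ij}_K(p^i_K)\}, \tag{3b}
$$

$$
\sigma^{ij}_k(p^i_k)\ge0\qquad(1\le k<K), \tag{3c}
$$

$$
\|\Theta_vv^i_k\|\le v_{\max},\quad \|\Theta_au^i_{k-1}\|\le a_{\max}\qquad(1\le k\le K). \tag{3d}
$$

Here $\Theta_v,\Theta_a$ are positive definite. Robot $j$ is a *neighbor* of $i$ if $w^{ij}<\epsilon$.

The right-hand rule sets

$$
\rho^{ij}=\rho_0\,e^{\eta^i\sin\theta^{ij}},\qquad \rho_0>0. \tag{4}
$$

The angle $\theta^{ij}$ runs from the horizontal projection of $g^i-\bar p^i_K$ to that of $\bar p^j_K-\bar p^i_K$. It is positive when $j$ is on the left.

The *gain* $\eta^i$ starts at zero. It increases by $\Delta\eta>0$ after each step with a *terminal overlap*, meaning

$$
\bar p^i_K=p^i_K=p^i_{K-1}=p^i_{K-2}\ne g^i .
$$

After any other step, it is reset to zero if $i$ has no neighbor and is kept otherwise.

### C. Deadlock and Stability

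**Definition 1 (Deadlock).** Robot $i$ is in a *deadlock* from time $t_d$ if it is off its target and belongs to a set $\mathbb D$ with the following property. For all $t\ge t_d$, each $j\in\mathbb D$ has all its neighbors in $\mathbb D$ and rests at a fixed point $p^j_d$, that is, $p^j=p^j_k=\bar p^j_k=p^j_d$ for all $k$.

We take the smallest such $\mathbb D$ and write $x^i_d=[p^i_d,0]$. Robots outside $\mathbb D$ may move.

If one of the two projections vanishes, $\theta^{ij}$ is undefined, a case that [1] does not consider. We then put $\rho^{ij}=\rho_0$. We assume throughout that this does not occur for a deadlocked robot $i$ and a neighbor $j$. In the plane the assumption always holds.

**Definition 2 (Stable Deadlock).** An *$r$-shift* at a time $t\ge t_d$ translates one robot of $\mathbb D$, with its predetermined trajectory, by less than $r$. Everything else, including the gains, is left unchanged.

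The deadlock of robot $i$ is *stable* if for every $R>0$ there is $r>0$ such that $\|x^i-x^i_d\|<R$ holds forever after any $r$-shift, whenever it is made. It is *stable at time $t$* if the same holds for the shifts made at time $t$.

**Remark 1.** The premise of [1, Definition 5] restricts only the initial state of robot $i$, and not the other robots or the gains. The algorithm is time-invariant, and every $r$-shift meets that premise. Hence instability in either sense of Definition 2 implies instability as defined in [1].

Definition 1 makes explicit that the blocking robots are at rest. This is asserted in the proof of [1, Theorem 1] and used from there on. We take it as part of the meaning of a deadlock equilibrium, and do not study a robot that stands still among neighbors that move forever. ∎

## III. Condition for Deadlocks

### A. The Relaxed Optimization

The function $w/\epsilon-\ln w$ decreases on $(0,\epsilon]$ and has zero slope at $\epsilon$. So the optimal choice is $w^{ij}=\min\{\epsilon,\sigma^{ij}_K(p^i_K)\}$.

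After this substitution, the last two terms of (3a) form a strictly convex $C^1$ function of $z=p^i_K$. Its domain is the open set where all $\sigma^{ij}_K(z)>0$, and it tends to infinity at the boundary and at infinity. Its negative gradient is the *force*

$$
F^i(z)=Q_K(g^i-z)+\sum_{j\ne i}\rho^{ij}\,\delta\big(\sigma^{ij}_K(z)\big)\,a^{ij}_K,\qquad
\delta(w)=\max\Big\{\frac1w-\frac1\epsilon,\,0\Big\}. \tag{5}
$$

The *relaxed problem* is (3) without (3c) and (3d). If its solution satisfies these two constraints, it is the plan chosen by the algorithm. Put

$$
S=\sum_{k=1}^{K-1}\frac1{Q_k},\qquad \gamma=\frac1{SQ_1}\in(0,1].
$$

**Lemma 1.** *A feasible relaxed problem has a unique solution, which is continuous in $p^i_1$, the points $\bar p^j_K$ and the weights $\rho^{ij}$. It is characterized by*

$$
Q_k(p^i_{k+1}-p^i_k)=F^i(p^i_K),\qquad 1\le k<K. \tag{6}
$$

*In particular, it runs along the segment from $p^i_1$ to $p^i_K$, and*

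$$
p^i_K-p^i_1=SF^i(p^i_K),\qquad p^i_2-p^i_1=\gamma\,(p^i_K-p^i_1). \tag{7}
$$

*Proof.* The cost is strictly convex in $p^i_2,\dots,p^i_K$ and has compact sublevel sets. Setting its gradient to zero gives (6), and (7) follows by summation.

Since $-F^i$ is monotone, (7) gives $\|z-p^i_K\|\le\|z-p^i_1-SF^i(z)\|$ for every $z$ in the domain. Let $z$ be the terminal point for some fixed data. The right side tends to zero as the data approach those values, which proves continuity. ∎

### B. Force Equilibrium

For $j,l\in\mathbb D$, (2) and (3b) give

$$
\sigma^{jl}_K(p^j_d)=\tfrac12\big(\|p^j_d-p^l_d\|-r'_{\min}\big)>0 .
$$

Hence $w^{jl}=w^{lj}$, and two members are neighbors exactly when their distance is less than $r'_{\min}+2\epsilon$.

For a deadlocked robot $i$, let $n$ be the horizontal unit vector normal to $g^i-p^i_d$ that points to the right. Then $n^{\mathrm T}a^{ij}_K$ has the sign of $\sin\theta^{ij}$, and

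$$
n^{\mathrm T}F^i(z)=-Q_K\,n^{\mathrm T}(z-p^i_d)+\sum_{j\ne i}\rho^{ij}\,\delta\big(\sigma^{ij}_K(z)\big)\,n^{\mathrm T}a^{ij}_K . \tag{8}
$$

**Lemma 2.** *If robot $i$ is in a deadlock, then $F^i(p^i_d)=0$ for all $t\ge t_d$, and $\eta^i\to\infty$. Moreover, $i$ has a neighbor, and $\sin\theta^{ij}=0$ for every neighbor $j$.*

*Proof.* Vary only $p^i_K$ in the resting plan. This does not affect (3c), the limits (3d) are slack, and the first sum in (3a) has zero gradient. Hence $F^i(p^i_d)=0$. As $p^i_d\ne g^i$, there must be a neighbor.

Every step is a terminal overlap, so $\eta^i$ increases by $\Delta\eta$ at every step. At $z=p^i_d$, only the neighbors contribute to (8), and they do not move. The term of a neighbor $j$ vanishes if $\sin\theta^{ij}=0$ and is strictly increasing in $\eta^i$ otherwise. Since the sum stays zero, all these sines vanish. ∎

**Remark 2.** The force equilibrium is [1, Theorem 1], with a precursor in [4]. The comparison of successive gains is also from [1]. Lemma 2 only shortens the derivation. ∎

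## IV. Property Analyses

**Theorem 1.** *In the setting of Section II, no deadlock of IMPC-DR is stable in the sense of Definition 2. This holds for arbitrary targets, and in particular under (i) and (ii).*

*Proof.* Let robot $i$ be in a deadlock at $p=p^i_d$.

We first check that the resting robots have room to move. For $m\in\mathbb D$ and $l\ne m$, consider the gaps $G_k=\|\bar p^l_k-p^m_d\|-r'_{\min}$. The gap $G_K$ is a positive constant if $l\in\mathbb D$, and is at least $2\epsilon$ otherwise. The constraint $\sigma^{lm}_k(p^l_k)\ge0$ gives $\|p^l_k-p^m_d\|-r'_{\min}\ge G_k/2$, that is,

$$
G_{k-1}(t+h)\ge G_k(t)/2,\qquad 2\le k\le K .
$$

So from time $t_d+Kh$ on, all gaps have a common positive lower bound.

Fix a neighbor $j$ of $i$. At a time $t\ge t_d+Kh$, shift it to the left by the vector $-sn$. By the bound on the gaps, there is $c>0$, independent of $t$, such that $0\le s\le c$ and $\|z-p\|\le c$ imply

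$$
\sigma^{il}_k(z)\ge c\quad\text{for all }k\text{ and }l\ne i,\qquad \sigma^{ij}_K(z)\le\epsilon-c. \tag{9}
$$

Decrease $c$ so that the gaps of robot $j$ stay positive, and so that every plan of robot $i$ inside the ball $\|z-p\|\le c$ satisfies (3d).

Let $z(s)$ be the terminal point of the relaxed plan of robot $i$ after the shift. By Lemmas 1 and 2, $z(s)$ is continuous and $z(0)=p$.

Now fix any $r\in(0,c]$. For $s=r$, Lemma 2 shows that $j$ is strictly on the left. Thus $\sin\theta^{ij}$ and $n^{\mathrm T}a^{ij}_K$ are positive numbers that do not depend on $t$.

Suppose that $\|z(r)-p\|\le c$. A negative term of the sum in (8) has weight at most $\rho_0$, so by (9) it is at least $-\rho_0/c$. Then (7) and (8) give

$$
\Big(\frac1S+Q_K\Big)c\ \ge\ \Big(\frac1S+Q_K\Big)n^{\mathrm T}\big(z(r)-p\big)\ \ge\ \rho_0\,e^{\eta^i\sin\theta^{ij}}\,\delta(\epsilon-c)\,n^{\mathrm T}a^{ij}_K-\frac{N\rho_0}{c}.
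$$

This is false for large $t$, because $\eta^i\to\infty$.

For such $t$, continuity gives $s\in(0,r)$ with $\|z(s)-p\|=c$. The corresponding relaxed plan lies in the ball, so it satisfies (3c) and (3d) and is the actual plan. By (7),

$$
\|v^i(t+h)\|=\gamma c/h .
$$

This speed does not depend on $r$, so the deadlock is not stable. ∎

By Remark 1, this proves [1, Theorem 2]. One may also ask for instability at a prescribed time such as $t_d$, when the gains may still be small. Here conditions (i) and (ii) become useful.

**Definition 3 (Regular Deadlock).** A deadlock is *regular* if both of the following hold.

- No member of $\mathbb D$ is at its target.
- Between members and non-members, in both directions, the constraints (3c) and $\sigma^{jl}_K(p^j_K)\ge\epsilon$ hold for $t\ge t_d$ with a slack bounded away from zero.

If the whole team is at rest, the second condition excludes only a non-member at distance exactly $r'_{\min}+2\epsilon$ from a member.

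**Theorem 2.** *In the setting of Section II, assume (i) and (ii). Then a regular deadlock is not stable at any time $t\ge t_d$.*

*Proof.* Lemma 2 applies to every member of $\mathbb D$. Suppose that a member $j$ has two neighbors. Their projections lie on the line through the projections of $p^j_d$ and $g^j$. Lemma 2, applied to the two neighbors, puts the projections of their targets on the same line. This contradicts (ii). Hence $\mathbb D$ is a pair, say $\{1,2\}$ with $i=1$.

Write $p^1_d-p^2_d=Da$ with $\|a\|=1$ and $0<D<r'_{\min}+2\epsilon$. Both weights equal $\rho_0$, and $w^{12}=w^{21}$. So for some $\lambda>0$,

$$
Q_K(g^1-p^1_d)=-\lambda a,\qquad Q_K(g^2-p^2_d)=\lambda a. \tag{10}
$$

Subtracting gives $g^1-g^2=(D-2\lambda/Q_K)\,a$. By (i) this vector is longer than $D$, which forces

$$
\lambda/D>Q_K. \tag{11}
$$

Lemma 3 in the Appendix completes the proof. ∎

**Remark 3.** The reduction to a pair follows [1]. That paper uses both parts of Definition 3 tacitly: it lets the gain of every member increase, and it studies the pair with no other robot present.

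The reduction fails without the first part. In the plane, take $\epsilon\le r'_{\min}/3$ and let one robot rest at its target, the origin, with zero gain. Place three others at $De_j$ with targets $-Le_j$, where the unit vectors $e_j$ are $120^\circ$ apart and $L>r'_{\min}+2\epsilon$. Choose $D\in(r'_{\min},r'_{\min}+2\epsilon)$ with

$$
Q_K(D+L)=\rho_0\,\delta\big((D-r'_{\min})/2\big).
$$

All forces vanish, so this is a four-robot deadlock that satisfies (i) and (ii). Theorem 1 covers it. We do not claim Theorem 2 for deadlocks that are not regular. ∎

**Remark 4.** Neither these theorems nor [1, Theorem 2] imply that the robots reach their targets. Indeed, Theorem 1 holds even when two targets are too close to be occupied together. Its proof relies on the unbounded gain, so it does not extend to the capped gain used in [6]. ∎

## V. Conclusion

With the blocking robots at rest and the angles of the rule defined, the absence of stable deadlocks in IMPC-DR follows from a single replanning step at high gain. The two conditions on the targets are not needed for this. They give the further conclusion that a regular deadlock is unstable at every prescribed time. Livelocks and convergence to the targets are not addressed.

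## Appendix: Lemma 3

Inequality (11) says that each robot's target lies beyond the other robot. The resulting instability is familiar from navigation around spherical obstacles [7]. The proof uses an invariant cone, in the manner of Chetaev's theorem [8].

**Lemma 3.** *A regular deadlock with $\mathbb D=\{1,2\}$ that satisfies (10) and (11) is not stable for robot 1 at any time $t_*\ge t_d$.*

*Proof.* **Motion near the deadlock.** Let $E(t)$ be the largest distance of $p^j(t)$ or a point $\bar p^j_k(t)$ from $p^j_d$, for $j=1,2$. For now, hold the two gains at their values at $t_*$.

By Lemma 1, the relaxed plans of the pair alone tend to the resting plans as $E\to0$. At rest, (3c) and (3d) are slack. The constraints between the pair and the other robots also remain slack for small $E$, uniformly in time, by regularity and the bound on the speeds. By convexity, the other robots therefore keep their unperturbed plans and exert no force on the pair.

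Hence there is $E_0>0$ such that the following hold as long as $E\le E_0$.

- Both robots obey (6) and (7), and they remain neighbors.
- For $\{j,l\}=\{1,2\}$, the repulsive force on $j$ is $\mu^j(\bar p^j_K-\bar p^l_K)$ with $\mu^j>Q_K$. This follows from (11), since $\mu^j=\lambda/D$ at rest.
- $E(t+h)\to0$ as $E(t)\to0$, uniformly in $t$.

**Growth.** Choose unit vectors $\tau_1=-\tau_2$ normal to $a$, and put

$$
y^j=\tau_j^{\mathrm T}(p^j_1-p^j_d),\qquad \zeta^j=\tau_j^{\mathrm T}(p^j_K-p^j_d),\qquad \bar\zeta^j=\tau_j^{\mathrm T}(\bar p^j_K-p^j_d).
$$

At time $t_*$, shift robot 1 by $s\tau_1$, where $0<s<E_0$. Then

$$
0\le y^j\le\bar\zeta^j\quad(j=1,2),\qquad y^1+y^2>0. \tag{12}
$$

While (12) holds and $E\le E_0$, equations (7) and (10) give

$$
\Big(\frac1S+Q_K\Big)(\zeta^j-y^j)=\mu^j(\bar\zeta^1+\bar\zeta^2)-Q_Ky^j\ >\ Q_Ky^l\ \ge\ 0 .
$$

Thus $F^j(p^j_K)\ne0$, and (6) rules out a terminal overlap. The gains therefore do stay constant.

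At the next step, $y^j$ becomes $y^j+\gamma(\zeta^j-y^j)$ and $\bar\zeta^j$ becomes $\zeta^j$. So (12) persists, and $y^1+y^2$ grows by a factor of at least $1+\gamma SQ_K/(1+SQ_K)$. Since $p^j_1=\bar p^j_1$, we have $y^j\le E$. Hence there is a time $T$ with $E\le E_0$ on $[t_*,T]$ and $E(T+h)>E_0$.

**Robot 1 itself moves away.** Suppose that $\|x^1-x^1_d\|<R$ for all $t\ge t_*$. Write $o(1)$ for quantities that tend to zero with $R$, uniformly in $s$ and in $t\in[t_*,T]$.

By (7), $hv^1(t+h)=\gamma SF^1(p^1_K)$. So $F^1(p^1_K)=o(1)$, and all planned and predetermined points of robot 1 are $p^1_d+o(1)$. By (5) and (10), the repulsive force on robot 1 is then $\lambda a+o(1)$.

The direction of this force gives $a^{12}_K=a+o(1)$, and thus $\rho^{12}=\rho_0+o(1)$. Its magnitude then gives $\sigma^{12}_K(p^1_K)=\frac12(D-r'_{\min})+o(1)$. By (2), it follows that $\bar p^2_K=p^2_d+o(1)$ on $[t_*,T]$.

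Each plan of robot 2 runs along a segment from $\bar p^2_1$ to its new terminal point. By induction, its position and predetermined points at time $T$ lie in the convex hull of the points $\bar p^2_K(t)$, $t_*\le t\le T$. Therefore $E(T)=o(1)$, and so $E(T+h)=o(1)$.

This contradicts $E(T+h)>E_0$ once $R$ is small enough. That choice of $R$ does not depend on $s$, and $s$ can be arbitrarily small. ∎
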